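# Smoothed Online Tracking in High Dimensions: Tight Bounds beyond Online Balanced Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Goel, and Wierman (2018) showed that Online Balanced Descent (OBD) is $(3+O(1/\alpha))$-competitive for smoothed online convex optimization with $\alpha$-polyhedral costs and $\ell_2$ switching costs. Their leading example is *tracking*, where the hitting cost is the distance to a moving target in an arbitrary fixed norm. We determine how far their guarantee can be improved for this example: the optimal dimension-free competitive ratio is
$$\Theta\left(\frac{\log(1/\alpha)}{\log\log(1/\alpha)}\right).$$
The lower bound holds for randomized algorithms and for every switching norm of sufficiently high dimension. The upper bound is exponentially smaller than the best previous guarantee, $O(\alpha^{-1/2})$. We also find the tight rate for every $\ell_p$ switching cost and for tracking costs of polynomial growth. Finally, OBD cannot beat $1/(2\sqrt\alpha)$ for tracking even in the plane, but another memoryless rule built from the same projections is $O(\log^2(1/\alpha))$-competitive.

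## 1 Introduction

In this paper we prove matching upper and lower bounds for tracking problems in smoothed online convex optimization (SOCO). In round $t$ of SOCO, a learner sees a convex function $f_t$ and selects $x_t\in\mathbb R^d$. She pays the *hitting cost* $f_t(x_t)$ and the *switching cost* $\|x_t-x_{t-1}\|$. In a tracking problem, $f_t(x)=h(x-v_t)$. The target $v_t$ is adversarial, while the penalty $h$ for missing it stays fixed.

For general convex costs, the optimal competitive ratio is linear in $d$. Argue, Gupta, Guruganesh, and Tang (2020) and Sellke (2020) gave $O(d)$-competitive algorithms, and Christianson (2026) recently proved an $\Omega(d)$ lower bound in every norm. Dimension-free guarantees therefore require assumptions on the costs.

**Polyhedral costs.** Chen et al. (2018) considered *$\alpha$-polyhedral* costs, which grow with slope at least $\alpha$ away from their minimizers. Their algorithm, OBD, is $(3+O(1/\alpha))$-competitive for $\ell_2$ switching costs. Zhang et al. (2021) obtained $\max\{1,2/\alpha\}$ by always moving to the minimizer, and Zhang et al. (2026) showed that no greedy rule with a fixed weight on the switching cost does better. The best bound we know for small $\alpha$ is $O(\alpha^{-1/2})$, due to Yiheng Lin and reported by Christianson et al. (2022). They also report that it is optimal among memoryless algorithms that are rotation- and scale-invariant.

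**Tracking costs.** The first example of a polyhedral cost given by Chen et al. is $\|x-v_t\|_a$ for an arbitrary norm $\|\cdot\|_a$. When this norm is a multiple of the switching norm, the problem is a form of page migration (Black and Sleator, 1989), and constant ratios are possible. When it is within a factor $\kappa$ of such a multiple, Argue, Gupta, and Guruganesh (2020) give a ratio of $O(\kappa)$. For unrelated norms, we know of no earlier dimension-free bound better than those for general polyhedral costs.

**Contributions of this paper.** Write $L=\log(1/\alpha)$. Our main result is that the optimal dimension-free ratio for tracking in an arbitrary norm, with $\ell_2$ switching costs, is $\Theta(L/\log L)$.

The lower bound (Theorem 4) runs guessing games at many time scales at once. We design a norm in which the learner's errors add up across scales, while the errors of an offline player do not.

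The upper bound (Theorem 7) also splits time into scales. A dyadic split gives only $O(L)$. To match the lower bound we use fewer, more widely spaced scales, and mirror descent carries information between them. This saving is available for $\ell_p$ switching costs exactly when $1<p<\infty$ (Corollary 9).

We also ask whether memory is needed for an exponential improvement. OBD has ratio $\Omega(\alpha^{-1/2})$ on tracking costs for every choice of its parameter (Proposition 3). However, a memoryless algorithm that chooses its level set differently and moves only part of the way toward it has ratio $O(L^2)$ (Theorem 11).

## 2 Online Tracking with Switching Costs

Let $X=(\mathbb R^d,\|\cdot\|)$, with dual norm $\|\cdot\|_*$. Actions are unconstrained, and $x_0=v_0=0$. The learner knows $h$ and sees $v_t$ before choosing $x_t$. Her total cost is
$$\mathrm{cost}(ALG)=\sum_{t=1}^T h(x_t-v_t)+\|x_t-x_{t-1}\|.$$

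**Definition 1.** Let $0<\alpha<1$ and $r\ge1$. A convex function $h:\mathbb R^d\to[0,\infty)$ is an **$(\alpha,r)$-shape** if $h(0)=0$ and, for all $z$ and all $\lambda\ge1$,
$$h(-z)=h(z),\qquad h(z)\ge\alpha\|z\|,\qquad h(\lambda z)\le\lambda^r h(z).$$

The $(\alpha,1)$-shapes are exactly the norms that dominate $\alpha\|\cdot\|$. The case $r=2$ includes such a norm plus a positive semidefinite quadratic form, which is another example from Chen et al. By convexity, every shape satisfies
$$h(z_1+\dots+z_k)\le k^{r-1}\big(h(z_1)+\dots+h(z_k)\big).\tag{1}$$

**Performance metric.** Let $\mathrm{cost}(OPT)$ be the least cost of any trajectory starting at $0$. For an offline trajectory $y_0=0,y_1,\dots,y_T$, we write
$$H_t^*=h(y_t-v_t),\qquad H^*=\sum_tH_t^*,\qquad M^*=\sum_t\|y_t-y_{t-1}\|.$$

**Definition 2.** A possibly randomized algorithm is **$C$-competitive** for $h$ if $\mathbb E\,\mathrm{cost}(ALG)\le C\cdot\mathrm{cost}(OPT)$ for every fixed target sequence. We let $R_r(X,\alpha)$ be the supremum, over $(\alpha,r)$-shapes, of the infimum of achievable $C$.

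Asymptotic notation refers to $\alpha\to0$. Hidden constants may depend on $r$ and, for $\ell_p$ norms, on $p$. They never depend on $d$, $T$ or $h$.

Euclidean OBD with parameter $\beta$ projects $x_{t-1}$ onto the set $\{f_t\le l\}$, with $l$ chosen so that the distance moved is $\beta l$. A sharper analysis of this algorithm cannot give a logarithmic bound. All proofs are in the appendix.

**Proposition 3.** *Consider the plane with $\ell_2$ switching costs and $h(z)=\sqrt\alpha\,|z_1|+\alpha|z_2|$. For every $\beta>0$, Euclidean OBD has competitive ratio at least $1/(2\sqrt\alpha)$.*

## 3 A Lower Bound

Our first theorem applies to all algorithms.

**Theorem 4.** *Fix $r\ge1$.*

1. *If $\dim X$ is sufficiently large in terms of $\alpha$ and $r$, then $R_r(X,\alpha)=\Omega\big((L/\log L)^r\big)$. For $X=\ell_2^d$, it suffices that $d\ge1/\alpha$.*
2. *If $p\in\{1,\infty\}$ and $d$ is sufficiently large, then $R_1(\ell_p^d,\alpha)=\Omega(L)$.*

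We outline the construction for $r=1$. There are $n$ time scales, and each block of time at each scale has its own coordinate. Shortly before a block starts, its target coordinate jumps in a random direction. The learner must then move or pay a hitting cost, and this happens at all $n$ scales simultaneously.

An offline player can move many coordinates together, ahead of time. This is cheap in $\ell_2$, as in the example of Friedman and Linial (1993). The difficulty is that moving early incurs a hitting cost, since a fixed symmetric norm cannot distinguish being early from being late.

We overcome this by taking the hitting norm to be a maximum of tests, one for each round $t$. Test $t$ adds up the errors in the $n$ blocks that contain $t$. In round $\tau$, all of the learner's current errors appear in test $\tau$. An offline error at scale $s$ appears in test $t$ only if $t-\tau$ is of scale $s$, so no test sees more than one offline error. The scales must be a factor $\mathrm{poly}(n)$ apart, which leaves room for $n=\Theta(L/\log L)$ of them.

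The construction also shows that the growth condition in Definition 1 cannot be dropped. With four scales it gives a ratio of $2^r/6$ at $\alpha=2^{-O(r)}$, which is polynomial in $1/\alpha$ when $r$ is unrestricted.

## 4 An Optimal Algorithm

### 4.1 A Multiscale Interpretation

Fix integers $b\ge2$ and $n\ge1$ with $b^n\ge1/\alpha$. For $0\le j<n$, a *window of level $j$* is an interval of rounds
$$W=(a,\ a+ib^j],\qquad a\in\{0,b^{j+1},2b^{j+1},\dots\},\quad 1\le i\le b-1.$$
Put $s_W=b^j$. For $W=(a,a']$, write $v_W=v_{a'}-v_a$ and $y_W=y_{a'}-y_a$.

Let $a_j(t)=b^j\lfloor t/b^j\rfloor$. The nonempty intervals $(a_{j+1}(t),a_j(t)]$ with $0\le j<n$ form the set $\mathcal A_t$ of *active windows*. Then
$$v_t=v_{a_n(t)}+\sum_{W\in\mathcal A_t}v_W.\tag{2}$$
This is the usual decomposition of a prefix sum (Fenwick, 1994), in base $b$.

A window $W$ stays active for $s_W$ rounds. Suppose that we already follow an estimate $z$ of the offline displacement $y_W$. We can follow a further part $c$ of $v_W$ and leave the rest as error. We charge this choice
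$$\varphi_W(z)=\min_c\ \big\{\|c\|+n^{r-1}s_W\,h(v_W-z-c)\big\}.\tag{3}$$
For norms, this is Peetre's $K$-functional (see Bergh and Löfström, 1976). The function $\varphi_W$ is nonnegative, convex and $1$-Lipschitz.

With $z=0$, each unit of offline movement is charged in up to $(b-1)n$ windows, which cancels the benefit of a large base. We therefore learn $z$.

### 4.2 A Meta Algorithm

**Definition 5.** A **$(k,\rho)$-learner** outputs $w_1=0$ and, after receiving $g_i$ with $\|g_i\|_*\le1$, outputs $w_{i+1}$. For every input sequence, every interval $J\subseteq\{1,\dots,k\}$ and every $u$ with $\|u\|\le1$, it satisfies
$$\sum_{i\le k}\|w_{i+1}-w_i\|\le\rho,\qquad \sum_{i\in J}\langle g_i,w_i-u\rangle\le\rho.$$

Each window starts its own learner, with a weight proportional to the window's charge. As in OBD, the algorithm moves in proportion to what it pays.

> **Algorithm 1: Multiscale Tracking.** Take a $(k,\rho)$-learner with $k=(b-1)n$. Choose $\theta$ uniformly from $\{0,\dots,b^n-1\}$, insert $\theta$ initial rounds with target $0$, and renumber the rounds. In round $t$:
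>
> 1. If a window $W$ ends at $t$:
>    - For each window $V\subsetneq W$, let $w_{V,W}$ be the current output of the learner of $V$. Set $z_W=\sum_{V\subsetneq W}\lambda_Vw_{V,W}$.
>    - Let $c_W$ attain (3) at $z_W$. Choose $g_W\in\partial\varphi_W(z_W)$, and set $\lambda_W=\varphi_W(z_W)/(4\rho)$.
>    - Start a learner for $W$, with first output $w_{W,W}=0$. Give $g_W$ to the learner of every $V\subseteq W$.
> 2. Play $x_t=v_{a_n(t)}+\sum_{W\in\mathcal A_t}(z_W+c_W)$.

The main step of the analysis shows that offline movement is now charged $O(\rho)$ times instead of $k$ times. Sums over windows include only those that end by the last round.

**Lemma 6.** *For every $\theta$ and every offline trajectory,*
$$\sum_W\varphi_W(z_W)\le2\sum_W\varphi_W(y_W)+8\rho M^*.$$

The proof has two cases. If a window contains more offline movement than learner weight, that movement pays for all charges inside it. In the remaining windows, each unit of offline movement can be matched to a unit of learner weight, and the regret bound applies.

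**Theorem 7.** *For every $(\alpha,r)$-shape and every offline trajectory, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{cost}(ALG)\le\big(5(2n)^r+2\big)H^*+(20\rho+1)M^*.$$

By convexity, playing the average over $\theta$ gives a deterministic algorithm with the same guarantee. This kind of averaging appears in Lin et al. (2012) and Bansal et al. (2015).

### 4.3 Examples

**The zero learner.** In every norm, always outputting $0$ gives $\rho=k$.

**Mirror descent.** For uniformly convex norms, mirror descent (Nemirovski and Yudin, 1983) does better.

**Lemma 8.** *For $1<p<\infty$ and $q=\max\{2,p\}$, the space $\ell_p^d$ has a $(k,O(k^{1-1/q}))$-learner.*

These two learners suffice to match Theorem 4.

**Corollary 9.** *For fixed $r\ge1$ and $1\le p\le\infty$,*
$$\sup_dR_r(\ell_p^d,\alpha)=\begin{cases}\Theta(L)&\text{if }r=1\text{ and }p\in\{1,\infty\},\\[2pt]\Theta\big((L/\log L)^r\big)&\text{otherwise.}\end{cases}$$
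*The upper bounds $O(L)$ for $r=1$ and $O((L/\log L)^r)$ for $r>1$ hold in every normed space.*

When $h$ is a norm, we can replace $1/\alpha$ by the distortion between the two norms. This improves exponentially on the $O(\kappa)$ bound mentioned in the introduction.

**Corollary 10.** *Let $h$ be a norm with $\alpha\|\cdot\|\le h\le\kappa\alpha\|\cdot\|$, where $\kappa\ge16$. There is an $O(\log\kappa)$-competitive algorithm, regardless of $\alpha$. For $\ell_p$ switching costs with $1<p<\infty$, the ratio is $O(\log\kappa/\log\log\kappa)$.*

## 5 A Memoryless Algorithm

Algorithm 1 stores past targets, whereas OBD uses only $x_{t-1}$ and $f_t$. We now show that a polylogarithmic ratio is possible with this information alone. In this section $\|\cdot\|$ is Euclidean, $h\ge\alpha\|\cdot\|$ is a norm, and $n$ is the least integer with $2^n\alpha>1$.

For $s\in\mathcal S=\{1,2,4,\dots,2^n\}$, let $u_s(e)$ be a minimizer in
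$$K_s(e)=\min_u\ \big\{\|u\|+s\,h(e-u)\big\}.$$
From the point $x$, the move $u_s(v_t-x)$ is the best single move if $f_t$ is to be charged $s$ times. It projects $x$ onto a sublevel set of $f_t$. Spreading it over $s$ rounds gives the velocity $u_s/s$. After one greedy step, the algorithm takes the largest of these velocities.

> **Algorithm 2: Damped Descent.** In round $t$:
>
> 1. Set $d_1=u_1(v_t-x_{t-1})$ and $e'=v_t-x_{t-1}-d_1$.
> 2. Let $d_2$ be a longest vector among $u_s(e')/s$, for $s\in\mathcal S$.
> 3. Play $x_t=x_{t-1}+d_1+d_2$.

**Theorem 11.** *Algorithm 2 has competitive ratio at most $16(n+2)^2=O(L^2)$.*

The analysis of OBD uses the Euclidean distance to the offline player as a potential. We use $\Psi=\sum_{s\in\mathcal S}K_s$, which measures that distance at every scale. When the offline hitting cost is small, a step at one scale decreases its own term and increases none of the others.

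**Lemma 12.** *For all $e,z\in\mathbb R^d$ and $s\in\mathcal S$, the step $\Delta=u_s(e)/s$ satisfies*
$$\Psi(z-\Delta)\le\Psi(z)-\tfrac12\|\Delta\|+(4n+6)\,h(e-z).$$

The best memoryless ratio for $\ell_2$ switching costs thus lies between $\Omega(L/\log L)$ and $O(L^2)$. We have not determined its exact order.

## References

- C. J. Argue, A. Gupta, and G. Guruganesh. Dimension-free bounds for chasing convex functions. *COLT*, 2020.
- C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. *SODA*, 2020.
- K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. *APPROX*, 2015.
- J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.
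- D. Black and D. Sleator. Competitive algorithms for replication and migration problems. Technical report, Carnegie Mellon University, 1989.
- N. Chen, G. Goel, and A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. *COLT*, 2018.
- N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
- N. Christianson, T. Handina, and A. Wierman. Chasing convex bodies and functions with black-box advice. *COLT*, 2022.
- J. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.*, 1936.
- A. Dvoretzky. Some results on convex bodies and Banach spaces. *Proc. Internat. Sympos. Linear Spaces*, 1961.
- P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 1994.
- J. Friedman and N. Linial. On convex body chasing. *Discrete Comput. Geom.*, 1993.
- M. Lin, Z. Liu, A. Wierman, and L. Andrew. Online algorithms for geographical load balancing. *IGCC*, 2012.
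- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.
- L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. *NeurIPS*, 2021.
- L. Zhang, L. He, W. Jiang, and S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.

## Appendix A. Proof of Proposition 3

Let $\epsilon=\sqrt\alpha$ and $R=\sqrt{1+\alpha}/(\alpha\beta)$. Use the targets $v_t=(t\bmod2,\ R+\epsilon t)$ for $t\ge1$. We show by induction that OBD plays $x_t=(t\bmod2,\ \epsilon t)$.

At this point, $f_t(x_t)=\alpha R$ and $\partial f_t(x_t)=[-\epsilon,\epsilon]\times\{-\alpha\}$. The subdifferential contains $\epsilon(x_{t-1}-x_t)=(\pm\epsilon,-\alpha)$, so $x_t$ is the projection of $x_{t-1}$ onto $\{f_t\le\alpha R\}$. The distance moved is $\sqrt{1+\alpha}=\beta\alpha R$, so the balance condition holds. The balancing level is unique, because the distance to $\{f_t\le l\}$ is nonincreasing in $l$.

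OBD therefore pays at least $T$. The trajectory $y_t=(0,R+\epsilon t)$ pays at most $R+2\epsilon T$. Letting $T\to\infty$ finishes the proof. ∎

## Appendix B. Proof of Theorem 4

Fix integers $n\ge2$ and $m\ge1$, and put
$$b=m+3,\qquad U=b^n,\qquad T=2U,\qquad \epsilon=(2/n)^{r-1}.$$
For each level $j=0,\dots,n-1$, partition the rounds $(U,2U]$ into consecutive blocks of length $b^j$. Let $\mathcal I$ be the set of all blocks, so $|\mathcal I|\le2U$.

For a block $I=(a,a+s]$, define its *online interval* and its *preparation interval* by
$$O_I=(a-s,\ a+s],\qquad P_I=(a-(m+2)s,\ a-2s].$$
Both lie within rounds $1,\dots,T$. On $\mathbb R^{\mathcal I}$, with standard basis $(e_I)$, define the norms
$$N(\xi)=\max_t\sum_{I:\,t\in I}\frac{|\xi_I|}{|I|},\qquad S(\xi)=\max_t\sum_{I:\,t\in O_I}|\xi_I|.$$
Call a vector a *step* if its entries lie in $\{0,\pm1/m\}$ and it is supported on $\{I:\tau\in P_I\}$ for some round $\tau$.

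**Lemma 13.** *Let $Q:X\to\mathbb R^{\mathcal I}$ be linear. Suppose that $S(Qz)\le\|z\|$ for all $z$, and that every step has a preimage of norm at most $\epsilon$. If $\alpha\le1/(2mnU)$, then $R_r(X,\alpha)\ge\frac16(n/2)^r$.*

*Proof.* Use the $(\alpha,r)$-shape
$$h(z)=\frac n2\left(\frac{2N(Qz)}n\right)^r+\alpha\|z\|.$$
Since $e_I/m$ is a step, $e_I$ has a preimage $\tilde e_I$ of norm at most $m\epsilon$. Draw independent uniform signs $\sigma_I$ and set
$$v_t=\sum_{I:\ \min O_I\le t}\sigma_I|I|\,\tilde e_I.$$

*The online cost.* Let $\xi_t=Qx_t$. Since $w^r\ge w-1$ for all $w\ge0$, we have $h(z)\ge N(Qz)-n/2$. Each $t\in(U,2U]$ lies in exactly $n$ blocks, and $(Qv_t)_I=\sigma_I|I|$ for each of them. Hence
$$h(x_t-v_t)\ge\frac n2-\sum_{I\ni t}\frac{\sigma_I\xi_{t,I}}{|I|}.\tag{4}$$
For $I=(a,a+s]$, the point $x_{a-s}$ is independent of $\sigma_I$, so $\mathbb E\,\sigma_I\xi_{a-s,I}=0$. Thus, for every $t\in I$,
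$$\mathbb E\,\sigma_I\xi_{t,I}\le\mathbb E\sum_{\tau\in O_I}|\xi_{\tau,I}-\xi_{\tau-1,I}|.$$
Averaging over $t\in I$ and summing over $I$ gives
$$\mathbb E\sum_t\sum_{I\ni t}\frac{\sigma_I\xi_{t,I}}{|I|}\le\mathbb E\sum_\tau S(\xi_\tau-\xi_{\tau-1})\le\mathbb E\sum_\tau\|x_\tau-x_{\tau-1}\|.$$
Together with (4), this yields $\mathbb E\,\mathrm{cost}(ALG)\ge nU/2$.

*The offline cost.* Let $y_\tau-y_{\tau-1}$ be a preimage, of norm at most $\epsilon$, of the step
$$\frac1m\sum_{I:\,\tau\in P_I}\sigma_Ie_I.$$
For $I=(a,a+s]$, coordinate $I$ of $Qy_\tau$ moves from $0$ to $\sigma_Is$ during $P_I$. Therefore coordinate $I$ of $Q(y_\tau-v_\tau)$ has absolute value at most $s$, and it vanishes unless
$$a-(m+2)s<\tau\le a-s.$$
For such $\tau$ and any $t\in I$, we have $s<t-\tau<bs$. Given $t$ and $\tau$, this inequality determines the level of $I$, and the condition $t\in I$ then determines $I$. Each sum defining $N(Q(y_\tau-v_\tau))$ thus has at most one nonzero term, so $N(Q(y_\tau-v_\tau))\le1$.

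We also have $\|y_\tau\|\le2U\epsilon$ and $\|v_\tau\|\le mnU\epsilon$, so $\alpha\|y_\tau-v_\tau\|\le\epsilon$. In each round the offline hitting cost is at most $2\epsilon$ and the switching cost is at most $\epsilon$. Thus $\mathrm{cost}(OPT)\le6U\epsilon$ for every choice of signs. Some fixed choice of signs therefore forces a ratio of at least $n/(12\epsilon)=\frac16(n/2)^r$. ∎

The next lemma transfers lower bounds to larger spaces. Christianson (2026) uses a transfer of this kind for convex body chasing.

**Lemma 14.** *If a linear map $J:E\to X$ satisfies $\|w\|_E\le\|Jw\|\le2\|w\|_E$ for all $w$, then $R_r(X,\alpha/2)\ge R_r(E,\alpha)/2$.*

*Proof.* Given an $(\alpha,r)$-shape $h$ on $E$, define
$$h'(x)=\min_w\ \{h(w)+2\|x-Jw\|\}.$$
This function is convex and even, vanishes at $0$, and inherits the growth condition. It is at least $\frac\alpha2\|x\|$, because $h(w)\ge\frac\alpha2\|Jw\|$. So $h'$ is an $(\alpha/2,r)$-shape.

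Run an algorithm for $h'$ on the targets $Jv_t$. When it plays $x_t$, let $w_t$ attain $h'(x_t-Jv_t)$, and play $z_t=v_t+w_t$ in $E$. With $\delta_t=\|x_t-Jz_t\|$ and $\delta_0=0$, we have
$$h(z_t-v_t)=h'(x_t-Jv_t)-2\delta_t,\qquad \|z_t-z_{t-1}\|_E\le\|x_t-x_{t-1}\|+\delta_t+\delta_{t-1}.$$
Hence the online cost in $E$ is at most the online cost in $X$. Since $h'(Jw)\le h(w)$, the offline cost in $X$ is at most twice the offline cost in $E$. ∎

**Part 1.** Take $X=\ell_2^{\mathcal I}$, $Qz=z/\sqrt{2n}$ and $m=\lceil2n^{2r}\rceil$. A round lies in at most two online intervals per level, so $S(Qz)\le\|z\|_2$ by Cauchy–Schwarz. A round lies in at most $m$ preparation intervals per level, so the preimage of a step has norm at most
$$\sqrt{2n}\cdot\sqrt{n/m}\le n^{1-r}\le\epsilon.$$
Since $\log(2mnU)=O(rn\log n)$, Lemma 13 applies with $n=\Omega(L/\log L)$, in dimension at most $2U\le1/\alpha$.

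Dvoretzky's theorem (1961) states that, for each $k$, every normed space of sufficiently large dimension admits a map $J$ from $\ell_2^k$ as in Lemma 14. For $\ell_2^d$ with $d\ge k$, the inclusion is such a map. Applying Lemma 14 to the Euclidean instance with parameter $2\alpha$ proves Part 1.

**Part 2.** Take $r=m=1$, so $b=4$ and $\epsilon=1$. If $t\in O_I$ and $\tau\in P_I$, then $|I|<t-\tau<4|I|$. The preparation intervals of a single level are now disjoint, so the pair $(t,\tau)$ determines $I$. Every step $u$ therefore has $S(u)\le1$.

Let $X$ be the $\ell_1$ space with one coordinate for each step, and let $Q$ send each basis vector to its step. Both hypotheses on $Q$ in Lemma 13 hold. The condition $\alpha\le1/(2n4^n)$ allows $n=\Omega(L)$, which proves the claim for $p=1$. Finally, $z\mapsto(\langle\sigma,z\rangle)_{\sigma\in\{\pm1\}^k}$ embeds $\ell_1^k$ isometrically in $\ell_\infty^{2^k}$, so Lemma 14 gives the claim for $p=\infty$. ∎

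## Appendix C. Proof of Lemma 6

We first record the structure of the windows. Two windows of the same level are disjoint or have the same left endpoint. A window of level below $j$ lies between consecutive multiples of $b^j$, so it is contained in every level-$j$ window that it meets. Thus any two windows are nested or disjoint, and a round lies in at most $k=(b-1)n$ windows.

The right endpoint of a level-$j$ window is divisible by $b^j$ but not by $b^{j+1}$. Distinct windows therefore end in distinct rounds. In particular, Algorithm 1 is well defined, and the learner of $V$ receives the vectors $g_W$, for $W\supseteq V$, in order of inclusion. There are at most $k$ of them, and $\|g_W\|_*\le1$ because $\varphi_W$ is $1$-Lipschitz.

Write $u_\tau=y_\tau-y_{\tau-1}$ and
$$A=\sum_W\varphi_W(z_W)=4\rho\sum_W\lambda_W,\qquad \Lambda(W)=\sum_{V\subseteq W}\lambda_V,\qquad \mu(W)=\sum_{\tau\in W}\|u_\tau\|.$$

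**Light windows.** Call $W$ *light* if $\Lambda(W)\le\mu(W)$. Let $\mathcal G$ be the set of windows that are not contained in any light window. Any window containing a member of $\mathcal G$ is also in $\mathcal G$. The maximal light windows are disjoint, so
$$\sum_{W\notin\mathcal G}\varphi_W(z_W)=4\rho\sum_{W\text{ maximal light}}\Lambda(W)\le4\rho M^*.\tag{5}$$

**Matching.** Consider the rounds $\tau$ that have $u_\tau\ne0$ and lie in some member of $\mathcal G$. Let $W(\tau)$ be the smallest such member. We construct numbers $\pi(V,\tau)\ge0$, nonzero only when $V\subseteq W(\tau)$, with
$$\sum_V\pi(V,\tau)=\|u_\tau\|,\qquad \sum_\tau\pi(V,\tau)\le\lambda_V.$$
Process these rounds in nondecreasing order of $|W(\tau)|$, and assign to $\tau$ unused weight from windows inside $W(\tau)$.

Suppose a previously processed round $\tau'$ has used weight inside $W(\tau)$. Then $W(\tau')$ meets $W(\tau)$ and is no larger, so $\tau'\in W(\tau')\subseteq W(\tau)$. The weight already used inside $W(\tau)$ is therefore at most $\mu(W(\tau))-\|u_\tau\|$. Since $W(\tau)$ is not light, at least $\|u_\tau\|$ remains, and the construction succeeds.

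**Regret.** Put $\hat u_\tau=u_\tau/\|u_\tau\|$ and
$$\Gamma_V=\sum_{W\in\mathcal G,\ W\supseteq V}\langle g_W,w_{V,W}\rangle.$$
This sum runs over consecutive steps of the learner of $V$. Definition 5 with $u=0$ gives $\Gamma_V\le\rho$.

If $\pi(V,\tau)>0$, split these steps into those before $W(\tau)$ and those from $W(\tau)$ onward. Applying Definition 5 with $u=0$ to the first part and with $u=\hat u_\tau$ to the second gives
$$\Gamma_{V,\tau}:=\Gamma_V-\sum_{W\supseteq W(\tau)}\langle g_W,\hat u_\tau\rangle\le2\rho.$$
The members of $\mathcal G$ that contain $\tau$ are exactly the windows $W\supseteq W(\tau)$, and $y_W=\sum_{\tau\in W}u_\tau$. By convexity,
$$\begin{aligned}
\sum_{W\in\mathcal G}\big(\varphi_W(z_W)-\varphi_W(y_W)\big)&\le\sum_{W\in\mathcal G}\langle g_W,z_W-y_W\rangle\\
&=\sum_V\Big(\lambda_V-\sum_\tau\pi(V,\tau)\Big)\Gamma_V+\sum_{V,\tau}\pi(V,\tau)\,\Gamma_{V,\tau}\\
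&\le2\rho\sum_V\lambda_V=\frac A2.
\end{aligned}$$
Adding (5) and using $\varphi_W\ge0$ gives $A\le\sum_W\varphi_W(y_W)+4\rho M^*+A/2$, which proves the lemma. ∎

## Appendix D. Proof of Theorem 7

Set $y_t=0$ in the inserted rounds. The algorithm also stays at $0$ in those rounds, so they cost nothing. We keep the notation $A=\sum_W\varphi_W(z_W)$.

**Hitting costs and corrections.** By (2), $v_t-x_t=\sum_{W\in\mathcal A_t}(v_W-z_W-c_W)$, a sum of at most $n$ terms. A window $W$ is active for at most $s_W$ consecutive rounds, starting when it ends. By (1), the total hitting cost is at most
$$\sum_Wn^{r-1}s_W\,h(v_W-z_W-c_W).$$
Each $c_W$ is added to the position once and removed at most once, contributing at most $2\|c_W\|$ to the switching cost. These hitting and switching costs total at most $2A$.

**Movement of the estimates.** We claim that every window $V\subseteq(a_n(t),t]$ lies in an active window. Let $V$ have level $j$. If its left endpoint is $a_{j+1}(t)$, it lies in the active window of level $j$. Otherwise it lies in $(a_n(t),a_{j+1}(t)]$, where it meets, and hence lies in, an active window of higher level.

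Now fix $V$ and consider its term in
$$\sum_{W\in\mathcal A_t}z_W=\sum_{W\in\mathcal A_t}\ \sum_{V\subseteq W}\lambda_Vw_{V,W}.$$
The term is zero until $V$ ends. By the claim, from then until the next multiple of $b^n$, some active window contains $V$, and that window can only grow. During this time the term follows a subsequence of the learner's outputs, scaled by $\lambda_V$. Afterwards it is zero.

The learner starts at $0$ and travels at most $\rho$, so this term travels at most $2\rho\lambda_V$. The sum over $V$ is at most $A/2$.

**Movement of the base point.** Since $\|v_t-y_t\|\le H_t^*/\alpha$, the point $v_{a_n(t)}$ travels at most
$$M^*+\frac2\alpha\sum_{t:\ b^n\mid t}H_t^*.$$
For $j\le n$, the new index of each original round is divisible by $b^j$ with probability $b^{-j}$. As $\alpha b^n\ge1$, the expectation of the last display is at most $M^*+2H^*$. Therefore
$$\mathbb E\,\mathrm{cost}(ALG)\le\tfrac52\,\mathbb EA+M^*+2H^*.\tag{6}$$

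**The offline charges.** For $W=(a,a']$, take $c=0$ in (3). By (1) and the symmetry of $h$,
$$\varphi_W(y_W)\le(2n)^{r-1}s_W\,(H_a^*+H_{a'}^*).$$
At level $j$, the right endpoints are distinct multiples of $b^j$. The left endpoints are multiples of $b^{j+1}$, each used at most $b-1$ times. The expected contribution of level $j$ is thus at most
$$(2n)^{r-1}\,b^j\big(b^{-j}+(b-1)b^{-j-1}\big)H^*\le2(2n)^{r-1}H^*.$$
Summing over the $n$ levels and applying Lemma 6 gives $\mathbb EA\le2(2n)^rH^*+8\rho M^*$. Substituting into (6) proves the theorem. ∎

## Appendix E. Proofs of Lemma 8 and Corollaries 9 and 10

**Proof of Lemma 8.** Let $c=\min\{1,p-1\}$. The inequalities of Clarkson (1936) for $p\ge2$ and of Ball et al. (1994) for $p\le2$ state that
$$\tfrac12\big(\|x+y\|_p^q+\|x-y\|_p^q\big)\ge\|x\|_p^q+c\|y\|_p^q.$$
Take $x=(u+w)/2$ and $y=(u-w)/2$, and bound $\|x\|_p^q$ below by the tangent plane at $w$. This shows that the Bregman divergence of $\Phi=2^{q-1}\|\cdot\|_p^q/c$ satisfies $D_\Phi(u,w)\ge\|u-w\|_p^q$. On the unit ball, the gradient of $\|\cdot\|_p^q$ has dual norm at most $q$, so $D_\Phi\le B:=2^{q-1}(1+2q)/c$ there.

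Start at $w_1=0$, and let $w_{i+1}$ minimize $\eta\langle g_i,w\rangle+D_\Phi(w,w_i)$ over the unit ball. For every $u$ in the ball, first-order optimality gives
$$\eta\langle g_i,w_{i+1}-u\rangle\le D_\Phi(u,w_i)-D_\Phi(u,w_{i+1})-D_\Phi(w_{i+1},w_i).$$
Taking $u=w_i$ gives $\|w_{i+1}-w_i\|_p\le\eta^{1/(q-1)}$. Telescoping over any interval then shows that both conditions of Definition 5 hold with $\rho=B/\eta+k\eta^{1/(q-1)}$. The choice $\eta=(B/k)^{1-1/q}$ gives $\rho=2B^{1/q}k^{1-1/q}$. ∎

**Proof of Corollary 9.** Theorem 4 gives the lower bounds. For the upper bounds, apply Theorem 7 with $n=\lceil L/\log b\rceil$, which gives a ratio of $O(n^r+\rho)$.

- For $r=1$ and any norm, use $b=2$ and the zero learner. Then $\rho=n=O(L)$.
- For $r=1$ and $1<p<\infty$, use $b=\lceil L^{1/q}\rceil$ and Lemma 8. Then $n=O(L/\log L)$ and $\rho=O(L^{1-1/q^2})=o(L/\log L)$.
- For $r>1$ and any norm, use $b=\lceil L^{(r-1)/2}\rceil$ and the zero learner. Then $n=O(L/\log L)$ and $\rho=O(L^{(r+1)/2})=o((L/\log L)^r)$. ∎

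**Proof of Corollary 10.** Let $s=\lceil1/(\kappa\alpha)\rceil$, so that $sh$ is a $(1/\kappa,1)$-shape. Take a $C$-competitive algorithm for $sh$ from Corollary 9. Insert a uniformly random number of initial zero targets, between $0$ and $s-1$. Give the algorithm only the targets whose new indices are multiples of $s$, and hold its position in between. On this sampled instance, the sampled offline trajectory has expected cost at most $H^*+M^*$.

For $a=s\lfloor t/s\rfloor$, the triangle inequality gives
$$h(x_t-v_t)\le h(x_a-v_a)+H_a^*+H_t^*+\kappa\alpha\|y_t-y_a\|.$$
Summed over $t$, the first term is at most the hitting cost in the sampled instance. Each offline move lies in $(a,t]$ for at most $s-1$ values of $t$, so the other terms have expected sum at most $2H^*+\kappa\alpha(s-1)M^*\le2H^*+M^*$. The resulting ratio is at most $C+2$. ∎

## Appendix F. Proofs of Lemma 12 and Theorem 11

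**Proof of Lemma 12.** Each $K_s$ is convex and $1$-Lipschitz, so $\Psi$ is $(n+1)$-Lipschitz. Put $\delta=h(e-z)$ and $u=u_s(e)$. We may assume $u\ne0$. With $w=u/\|u\|$, optimality of $u$ gives $w/s\in\partial h(e-u)$.

Consider the path $z_\tau=z-\tau w$ for $0\le\tau\le\|\Delta\|$. Fix $\tau<\|\Delta\|-4\delta$ and a scale $s'\in\mathcal S$, and let $u'=u_{s'}(z_\tau)$. By optimality of $u'$, there is a vector
$$w'\in\partial\|\cdot\|(u')\ \cap\ s'\,\partial h(z_\tau-u').$$
Such a vector is a subgradient of $K_{s'}$ at $z_\tau$. Write
$$a=\|u\|-\tau,\qquad a'=\|u'\|,\qquad \gamma=\langle w,w'\rangle.$$
Then $u'=a'w'$, and $\|w'\|=1$ whenever $a'>0$. Also $a\ge s(\|\Delta\|-\tau)>4s\delta$.

We have $(e-u)-(z_\tau-u')=(e-z)-(aw-a'w')$. Monotonicity of $\partial h$ therefore gives
$$\Big\langle\frac ws-\frac{w'}{s'},\ aw-a'w'\Big\rangle\le\Big\langle\frac ws-\frac{w'}{s'},\ e-z\Big\rangle\le2\delta<\frac a{2s}.$$
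The middle inequality holds because every subgradient $g$ of the norm $h$ satisfies $|\langle g,\cdot\rangle|\le h(\cdot)$. Expanding the left side yields
$$a\Big(\frac1{2s}-\frac\gamma{s'}\Big)+a'\Big(\frac1{s'}-\frac\gamma s\Big)<0.$$
One of the two brackets must be negative, so $\gamma>\min\{s'/(2s),\ s/s'\}$. Thus $\gamma>0$ at every scale, and $\gamma>1/2$ when $s'=s$.

Wherever $\tau\mapsto K_{s'}(z_\tau)$ is differentiable, its derivative is $-\gamma$. Hence $\Psi(z_\tau)$ has derivative at most $-1/2$ for almost every $\tau<\|\Delta\|-4\delta$. The rest of the path has length at most $4\delta$, and the derivative there is at most $n+1$. Integrating gives
$$\Psi(z-\Delta)-\Psi(z)\le-\tfrac12\|\Delta\|+\big(n+\tfrac32\big)\cdot4\delta.\qquad∎$$

**Proof of Theorem 11.** Fix a round $t$, and let $D_t=\|d_1\|+\|d_2\|$. We first bound the cost of the round in terms of $D_t$.

For each $s$, comparison with $u=0$ gives $h(e'-u_s(e'))\le h(e')$. By convexity, the hitting cost $h(e'-d_2)$ is at most $h(e')$. By the optimality of $d_1$,
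$$\|d_1\|+h(e')=K_1(d_1+e')\le\|d_1\|+K_1(e'),$$
so $h(e')\le K_1(e')$.

For $s\in\mathcal S$ with $s\ge2$, using $u_s(e')$ as a candidate in $K_{s/2}(e')$ gives
$$\frac{K_{s/2}(e')}{s/2}\le\frac{K_s(e')}s+\frac{\|u_s(e')\|}s\le\frac{K_s(e')}s+\|d_2\|.$$
At $s=2^n$ we have $s\alpha>1$, so $u_s(e')=e'$ and $K_s(e')/s\le\|d_2\|$. It follows that $K_1(e')\le(n+1)\|d_2\|$. The total cost of round $t$ is therefore at most $(n+2)D_t$.

Now let the offline player move first, and apply Lemma 12 to $d_1$ and then to $d_2$. In both applications $z=y_t-x$ and $e=v_t-x$, where $x$ is the learner's current point, so $h(e-z)=H_t^*$. We obtain
$$\Psi(y_t-x_t)\le\Psi(y_{t-1}-x_{t-1})+(n+1)\|y_t-y_{t-1}\|-\tfrac12D_t+(8n+12)H_t^*.$$
The potential starts at $0$ and is nonnegative, so $\sum_tD_t\le(2n+2)M^*+(16n+24)H^*$. Hence $\mathrm{cost}(ALG)\le16(n+2)^2(H^*+M^*)$. ∎
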